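# LEGENDRE COLLOCATION USING $\ell_1$-MINIMIZATION: AN EFFECTIVE DEGREE IN THE HIGH-DIMENSIONAL LIMIT

Claude

*Autonomous unpublished manuscript*

We study recovery of Legendre expansions of total degree $P$ in $d\ge P$ variables from exact values at $N$ independent uniform nodes. For sparsity $s$ and $M$ basis functions, Yan, Guo and Xiu proved that $N\gtrsim3^Ps\log^3(s)\log M$ nodes suffice for $\ell_1$-minimization. We obtain their error bound from $N\gtrsim P^2\Lambda s\,(P+\log(M/s))$ nodes, where always $\Lambda\le7^{P/2}$. If $s=M^\theta$, then also $\Lambda\le2\cdot3^{(1-\theta+2\eta)P}$, where $\eta$ tends slowly to zero as $d/P\to\infty$. For fixed $P$, $s=\lfloor d^\rho\rfloor$ with non-integer $\rho\in(0,P)$, and $d\to\infty$, the exponential factor is governed by the effective degree $P-\lceil\rho\rceil$. In this limit our estimate is optimal within a factor $O(P^3/(\lceil\rho\rceil-\rho))$, among all decoders that use these nodes and achieve the error bound for all coefficient vectors.

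KEY WORDS: *stochastic collocation, Legendre polynomials, $\ell_1$-minimization, sample complexity*

## 1. INTRODUCTION

Each node of a stochastic collocation method costs one simulation, so the number of nodes determines what can be computed. Compressive sensing reduces this number when the polynomial chaos expansion is nearly sparse [2, 3]. The basic guarantee for Legendre polynomials in high dimension is due to Yan, Guo and Xiu [1, Theorem 3]. For $d\ge P$, $\ell_1$-minimization attains the best $s$-term error bound from

$$N\gtrsim 3^P s\log^3(s)\log M \tag{1}$$

uniform random nodes. The factor $3^P$ is the square of the uniform bound $K$ of the basis.

Later work improved the logarithms [4–6]. For bounded orthonormal systems, $K^2s\log^2(2K^2s)\log(2M)$ samples suffice [6, 7], and the order $s\log(2s)\log(2eM/s)$ was recently reached for discrete row sampling [8]. For one fixed sparse vector, $3^Ps\log M$ nodes suffice [9]. The small-ball method [10] leads to a single logarithm at fixed $P$, with constants exponential in $P$. Other results avoid $K$ at the price of a dimension-dependent multiple of $s^2$ [11], a structured support [12], or another sampling measure [9, 13]. To our knowledge, no earlier estimate in the setting of (1) has an exponential rate that decreases with the sparsity.

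We prove such an estimate for the nodes, the decoder and the arbitrary supports of [1].

- For all $d\ge P$ and all $s$, the factor $3^P$ can be replaced by $P^27^{P/2}$, with a single logarithm.
- For $s=M^\theta$, the exponential base is at most $3^{1-\theta}+o(1)$ as $d/P\to\infty$.
- Let $P$ and a non-integer $\rho\in(0,P)$ be fixed, and let $s=\lfloor d^\rho\rfloor$, $q=P-\lceil\rho\rceil$ and $d\to\infty$. The number of uniform nodes needed to guarantee the error bound for all vectors is $B(P,q)\,s\log d$, within a factor $O(P^3/(\lceil\rho\rceil-\rho))$. Here $B(P,q)$ is an extremal constant, equal to $3^q\exp(-\Theta(q^3/P^2))$ up to a factor of two.

The last two statements are asymptotic. With our constants they take effect only at ratios $d/P$ far beyond those met in computations.

Several tools are borrowed. The upper bound uses Maurey's random sparsification together with level sets, as in [4–6]. Our form of this argument resembles the margin bounds of [14] and their variance-sensitive version [15]. The decomposition in Lemma 5 adapts the spread-family method from the sunflower problem [16, 17]. The lower bound rests on a form of the $\ell_1$-quotient property [18], which we prove with Riesz products. The new step is to show that a weight built from polynomials of degree $q$ controls both bounds.

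Section 2 fixes the notation. Section 3 proves the upper and lower bounds, Section 4 evaluates them in two regimes, and Section 5 concludes.

## 2. SPARSE COLLOCATION: THE SETUP

Let $\nu$ be the uniform probability measure on $[-1,1]^d$, with $d\ge P\ge1$. Integrals and $L^p$-norms refer to $\nu$. The nodes $z^{(1)},\dots,z^{(N)}$ are independent with law $\nu$. The letters $C,c$ denote positive universal constants.

### 2.1 The Polynomial Space

For $j\in\mathbb N_0^d$, put $|j|=j_1+\dots+j_d$. The space $W_P^d$ of polynomials of total degree at most $P$ has dimension $M=\binom{d+P}{P}$.

### 2.2 The Legendre Basis

Let $l_m$ be the orthonormal Legendre polynomials. Then $l_1=\sqrt3z$, $l_2=\frac{\sqrt5}2(3z^2-1)$, and $l_m^2\le2m+1$. In this basis, multiplication by $z$ is a symmetric tridiagonal matrix $J$ with zero diagonal and

$$J_{m,m+1}=\frac{m+1}{\sqrt{(2m+1)(2m+3)}}\ge\frac12 .$$

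The products $L_j=\prod_il_{j_i}(z_i)$ with $|j|\le P$ form an orthonormal basis of $W_P^d$, and

$$L_j^2\le3^{|j|}\le K^2,\qquad K=3^{P/2}.$$

We write $\hat f$ for the vector of Legendre coefficients of a polynomial $f$.

## 3. RECOVERY VIA $\ell_1$-MINIMIZATION

Let $\mathbf A=(L_j(z^{(n)}))\in\mathbb R^{N\times M}$. A vector $\tilde{\mathbf c}$ is reconstructed by solving

$$\min\|\mathbf c\|_1\quad\text{subject to}\quad\mathbf{Ac}=\mathbf A\tilde{\mathbf c}. \tag{2}$$

Let $\sigma_{s,1}(\tilde{\mathbf c})$ be the $\ell_1$-distance from $\tilde{\mathbf c}$ to the set of vectors with at most $s$ nonzero entries. The error bound we seek is

$$\|\mathbf c-\tilde{\mathbf c}\|_2\le\sigma_{s,1}(\tilde{\mathbf c})/\sqrt s. \tag{3}$$

### 3.1 Auxiliary Results

We use three standard inequalities. By Bernstein's inequality, a sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, has modulus at least $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$. By Chernoff's inequality, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. By Cauchy–Schwarz, a probability density $\varphi$ and a function $V>0$ satisfy

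$$\int\varphi/V\ge\Big(\int\varphi V\Big)^{-1}. \tag{4}$$

The next two lemmas are the usual null space argument [19] and Bonami's tensorization argument [20].

**Lemma 1.** *If $\|v\|_2\le\|v\|_1/(4\sqrt s)$ for all $v\in\ker\mathbf A$, then (3) holds for every $\tilde{\mathbf c}$ and every solution $\mathbf c$ of (2).*

*Proof.* Put $v=\mathbf c-\tilde{\mathbf c}$, and let $T$ index $s$ largest entries of $\tilde{\mathbf c}$ in modulus. Minimality gives $\|v\|_1\le2\|v_T\|_1+2\sigma_{s,1}(\tilde{\mathbf c})$. Since $\|v_T\|_1\le\sqrt s\|v\|_2\le\|v\|_1/4$, we get $\|v\|_1\le4\sigma_{s,1}(\tilde{\mathbf c})$. The hypothesis now gives (3). □

**Lemma 2.** *A polynomial $f$ of total degree at most $n$, in any number of variables, satisfies $\|f\|_{L^4}\le2^n\|f\|_{L^2}$. Consequently $\|f\|_{L^p}\le C_{n,p}\|f\|_{L^2}$ for all $p<\infty$.*

*Proof.* In one variable, let $g=\sum_{m\ge1}2^{-m}a_ml_m$ and $b^2=\sum_{m\ge1}a_m^2$. Then $\int g=0$, $\int g^2\le b^2/4$, and $g^2\le b^2\sum_{m\ge1}(2m+1)4^{-m}=11b^2/9$. Since $4a_0g^3\le2a_0^2g^2+2g^4$,

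$$\int(a_0+g)^4\le a_0^4+8a_0^2\int g^2+3\int g^4\le(a_0^2+b^2)^2.$$

Thus $l_m\mapsto2^{-m}l_m$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so are its tensor powers. This proves the first claim. Applying it to $f^2,f^4,\dots$ proves the second. □

**Lemma 3.** *For $f\in W_P^d$, in any dimension $d$, and any multi-index $j$,*

$$\|L_jf\|_{L^2}^2\le\lambda^{|j|}\kappa^P\|f\|_{L^2}^2 .$$

*Here one may take $(\lambda,\kappa)=(2,7/6)$, or $(\lambda,\kappa)=(3e^{-2\tau^2},e^{8\tau^3})$ with $0\le\tau\le1/6$.*

*Proof.* Norms of Hilbert space operators multiply under tensor products. It therefore suffices to prove, for univariate $g=\sum g_ml_m$,

$$\|l_ng\|_{L^2}^2\le\lambda^n\sum_m\kappa^mg_m^2 .$$

In all cases $\lambda\ge2$ and $\kappa\ge1$. For $n=0$ and $n\ge3$, use $l_n^2\le2n+1\le2^n$. The case $n=2$ follows from $n=1$, because $l_2^2\le\frac54(1+l_1^2)$ and $\frac54(1+\lambda)\le\lambda^2$.

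For $n=1$, define

$$(\Theta\phi)_m=\frac{(m+1)\phi_{m+1}+m\phi_{m-1}}{2m+1}.$$

Let $\phi$ be a positive sequence and $\psi_m=\sqrt{2m+1}\,\phi_m$. Then $(J\psi)_m=\sqrt{2m+1}\,(\Theta\phi)_m$. Insert $2g_mg_k\le g_m^2\psi_k/\psi_m+g_k^2\psi_m/\psi_k$ into the quadratic form of $J^2$, whose entries are nonnegative. This is Schur's test, and it gives

$$\|l_1g\|_{L^2}^2\le3\sum_m\frac{(\Theta^2\phi)_m}{\phi_m}\,g_m^2 .$$

For the first pair, take $\phi=(36,36,18,16,6,8,3,8,3,\dots)$. The ratios $(\Theta^2\phi)_m/\phi_m$ for $m=0,\dots,6$ are

$$\tfrac23,\quad\tfrac79,\quad\tfrac{19}{21},\quad\tfrac{19}{18},\quad\tfrac{284}{231},\quad\tfrac{119}{99},\quad\tfrac{173}{143},$$

and all later ratios equal $1$. Each is at most $\frac23(7/6)^m$.

For the second pair, take $\phi_m=e^{-\alpha m}$ with $\tanh\alpha=\tau$. Then $(\Theta\phi)_m=\cosh\alpha\,(1-\frac{\tau}{2m+1})\phi_m$. In particular $\Theta\phi\le(\cosh\alpha)\phi$, so

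$$\frac{(\Theta^2\phi)_m}{\phi_m}\le\frac{e^{-\tau/(2m+1)}}{1-\tau^2}\le e^{-2\tau^2+8\tau^3m}.$$

The last step uses $\frac{\tau}{2m+1}+4\tau^3(2m+1)\ge4\tau^2$ and $4\tau^3-\log(1-\tau^2)\le2\tau^2$. □

**Definition 3.1.** For an integer $0\le q\le P$, set

$$B(P,q)=\sup\Big(\int\frac{f^2}{1+w}\Big)^{-1}.$$

The supremum runs over all dimensions, all polynomials $f$ of total degree at most $P$ with $\|f\|_{L^2}=1$, and all $w=\sum_{|j|\le q}\pi_jL_j^2$ with $\pi_j\ge0$ and $\sum\pi_j\le1$.

**Proposition 4.** *We have $B(P,q)\ge1$ and*

$$3^qe^{-13q^3/P^2}\le B(P,q)\le2\min\big\{3^qe^{-q^3/(54P^2)},\ (7/6)^P2^q\big\}. \tag{5}$$

*Proof.* By (4) and Lemma 3, $B(P,q)\le1+\lambda^q\kappa^P$. The two choices of $(\lambda,\kappa)$, with $\tau=q/(6P)$, give the upper bound.

The choice $w=0$ gives $B(P,q)\ge1$. This also proves the lower bound in (5) when $q=0$ or $q>P/2$. Otherwise let $h=\lfloor P/q\rfloor\ge2$, and let $g$ be the $L^2$-normalization of $\sum_{m<h}\sin\frac{(m+1)\pi}{h+1}\,l_m$. Then

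$$\|zg\|_{L^2}\ge\int zg^2\ge\sum_mg_mg_{m+1}=\cos\frac\pi{h+1}.$$

For $f=\prod_{i\le q}z_ig(z_i)$ and $w=\prod_{i\le q}3z_i^2$, we have $\int f^2/(1+w)\le3^{-q}$. Normalizing $f$ gives $B(P,q)\ge(3\cos^2\frac\pi{h+1})^q$. Finally, $h+1\ge P/q$, and $\cos^2x\ge e^{-1.3x^2}$ on $[0,\pi/3]$. □

### 3.2 Main Result: Recoverability with an Effective Degree

For an integer $1\le s\le M$, define

$$\theta=\frac{\log s}{\log M},\qquad \ell=\log\frac{16d}P,\qquad\eta=\frac{14\log\ell}\ell .$$

If $\theta>\eta$, the *effective degree* is $q=\lfloor(1-\theta+\eta)P\rfloor$. Set

$$\Lambda=\begin{cases}7^{P/2},&\theta\le\eta,\\ \min\{7^{P/2},\ e^{\eta P}B(P,q)\},&\theta>\eta.\end{cases} \tag{6}$$

By (5), in both cases $1\le\Lambda\le\min\{7^{P/2},\,2\cdot3^{(1-\theta+2\eta)P}\}$.

The first lemma explains why the degree drops. In an average of many squares $L_j^2$, most factors average out.

**Lemma 5.** *Assume $\theta>\eta$, and put $p=\lceil\ell\rceil$. Then $s\ge432^P$. Moreover, let $w=\sum_{|j|\le P}\pi_jL_j^2$, where $0\le\pi_j\le60^P/s$ and $\sum\pi_j\le1$. Then*

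$$w\le1+\sum_a\lambda_aL_{k_a}^2w_a$$

*for a finite family with $\lambda_a\ge0$, $\sum\lambda_a\le1$ and $|k_a|\le q$. Each $w_a$ is nonnegative, does not involve the variables of $L_{k_a}$, and satisfies $\int w_a^p\le e^P$.*

*Proof.* We have $\log\ell>1$, and $\eta<1$ gives $\ell>14\log\ell$. From $(d/P)^P\le M\le(2ed/P)^P$ we obtain $P\ell/2\le\log M\le P\ell$. Hence $s\ge e^{\eta P\ell/2}\ge e^{7P}\ge432^P$.

Put $R=6p^2\le24\ell^2$. Then $\log\frac d{RP}\ge\ell-8\log\ell>0$, and

$$(q+1)\log\frac d{RP}\ge(1-\theta)P\ell+6P\log\ell\ge\log\frac{180^PM}s. \tag{7}$$

Write $j\succeq k$ if $j_i=k_i$ whenever $k_i\neq0$. For weights $\omega$, put $\omega[k]=\sum_{j\succeq k}\omega_j$. Start with $\omega=\pi$. While $\omega[0]>3^{-P}$, choose $k=k_a$ maximizing $R^{|k|}\omega[k]$, and set

$$\lambda_a=\omega[k],\qquad\mu_{j-k}=\omega_j/\lambda_a\quad(j\succeq k),\qquad w_a=\sum_{j'}\mu_{j'}L_{j'}^2 .$$

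Then replace $\omega_j$ by zero for all $j\succeq k$. The process terminates, and the remaining weights contribute at most $3^{-P}K^2=1$ to $w$. For $j\succeq k$, the supports of $k$ and $j-k$ are disjoint, so $L_j=L_kL_{j-k}$. This gives the stated decomposition.

At most $\binom{d+P-|k|}d\le M(P/d)^{|k|}$ indices satisfy $j\succeq k$. At each step, therefore,

$$3^{-P}<R^{|k|}\omega[k]\le\frac{60^PM}s\Big(\frac{RP}d\Big)^{|k|}.$$

By (7), this forces $|k|\le q$.

Maximality of $k$ gives $\mu[k']\le R^{-|k'|}$ for every $k'$. Let $U$ be a set of at most $pP$ variables, and let $j_U$ be the restriction of $j$ to $U$. Then

$$\sum_j\mu_j3^{|j_U|}\le\sum_{\operatorname{supp}k'\subset U}(3/R)^{|k'|}\le(1-3/R)^{-pP}\le e^{P/p}. \tag{8}$$

Expand $w_a^p$ over indices $j^1,\dots,j^p$. Let $U_b$ be the union of the supports of $j^1,\dots,j^{b-1}$. In $L_{j^b}^2$, bound the factors with variables in $U_b$ by their suprema. All remaining factors involve distinct variables and have integral one. Thus

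$$\int\prod_bL_{j^b}^2\le\prod_b3^{|j^b_{U_b}|}.$$

Summing over $j^p,\dots,j^1$ in this order and using (8) gives $\int w_a^p\le e^P$. □

**Lemma 6.** *Put $S=16s$ and $H=20\cdot48^P$. For $v\in\mathbb R^M$ with $\|v\|_2=1$ and $\|v\|_1\le\sqrt S$, define*

$$f=\sum_j v_jL_j,\qquad\pi_j=\min\Big\{\frac{|v_j|}{\sqrt S},\frac HS\Big\},\qquad w=\sum_j\pi_jL_j^2,\qquad V=1+w+\frac{K|f|}{\sqrt S}.$$

*Then $\int f^2/V\ge1/(5\Lambda)$.*

*Proof.* Lemma 3 gives $\int f^2w\le(7/3)^P$ and

$$\int|f|^3\le\sum_j|v_j|\,\|L_jf\|_{L^2}\le\sqrt S\,(7/3)^{P/2}.$$

Thus $\int f^2V\le3\cdot7^{P/2}$. By (4), the claim holds whenever $\Lambda=7^{P/2}$.

Now let $\theta>\eta$ and write $B=B(P,q)$. Since $H/S\le60^P/s$, Lemma 5 applies to $w$. Put

$$\bar w=1+\sum_a\lambda_aL_{k_a}^2,\qquad Z=\int\frac{f^2}{\bar w},\qquad\varphi=\frac{f^2}{Z\bar w},\qquad X=\frac1{\bar w}\sum_a\lambda_aL_{k_a}^2w_a .$$

Definition 3.1 gives $Z\ge1/B$. The function $\varphi$ is a probability density, and Lemma 2 gives $\|\varphi\|_{L^2}\le4^PB\le2\cdot12^P$.

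By Jensen's inequality, $X^p\le\sum_a\lambda_aL_{k_a}^2w_a^p$. Since $L_{k_a}$ and $w_a$ involve disjoint variables, $\|X\|_{L^p}\le e^{P/p}$. Hölder's inequality and $6/p\le\eta$ yield

$$\int\varphi X\le\|\varphi\|_{L^2}^{2/p}\|X\|_{L^p}\le2(144e)^{P/p}\le2e^{\eta P}.$$

Also $\int\varphi K|f|/\sqrt S\le2\cdot12^PK/\sqrt S\le1$, because $s\ge432^P$. Since $V/\bar w\le2+X+K|f|/\sqrt S$, inequality (4) gives

$$\int\frac{f^2}V=Z\int\varphi\,\frac{\bar w}V\ge\frac1{5e^{\eta P}B}.\qquad\square$$

**Theorem 7** (Recoverability of direct $\ell_1$-minimization). *Let $d\ge P\ge1$ and $1\le s\le M$, and let $\Lambda$ be given by (6). Suppose the nodes are independent and uniform, and*

$$N\ge CP^2\Lambda\,s\,\big(P+\log(M/s)\big). \tag{9}$$

*Then, with probability at least*

$$1-\exp\Big(-\frac{cN}{P\Lambda\min\{s,48^P\}}\Big),$$

*the bound (3) holds simultaneously for all $\tilde{\mathbf c}\in\mathbb R^M$ and all solutions of (2).*

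*Proof.* By Lemma 1, it suffices to exclude $v\in\ker\mathbf A$ with $\|v\|_2=1$ and $\|v\|_1\le\sqrt S$. Fix the nodes, suppose such a $v$ exists, and use the notation of Lemma 6. We will find a set, from a small deterministic family, that contains too few nodes.

*Step 1: choice of a level.* Let $h=f^2/V$. Then $\int h\ge1/(5\Lambda)$, and $\int h^2\le\int f^4\le16^P$. Moreover $h\le\sqrt S|f|/K\le S$. In the identity $\int h=\int_0^\infty\nu(h\ge t)\,dt$, each of the ranges $t<1/(20\Lambda)$ and $t>H$ contributes at most $1/(20\Lambda)$.

Let $\mathcal T$ consist of the numbers $2^i/(20\Lambda)$, $i\ge0$, that do not exceed $\min\{H,S\}$. Then $|\mathcal T|\le17P$ and $\sum_{t\in\mathcal T}t\,\nu(h\ge t)\ge1/(10\Lambda)$. Hence, for some $t\in\mathcal T$, the set $\mathcal E=\{h\ge t\}$ satisfies

$$\nu(\mathcal E)\ge\beta_t:=\frac1{170P\Lambda t}\ge e^{-14P}.$$

Put $\Gamma=w+tK^2/S$. On $\mathcal E$ we have $f^2\ge tV$. This implies $|f|\ge tK/\sqrt S$, and therefore

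$$f^2\ge t\Gamma\quad\text{on }\mathcal E. \tag{10}$$

*Step 2: random rounding.* Round a real number $x$ at random to $\lfloor x\rfloor$ or $\lceil x\rceil$, preserving the mean. The result has expected modulus $|x|$ and variance at most $\min\{|x|,1\}$.

Set $n_0=700P$ and $m=n_0S/t$. Round the numbers $mv_j/\sqrt S$ and $m\pi_j$ independently to integers $a_j$ and $b_j$. Then $\mathbb E(\|a\|_1+\|b\|_1)\le2m$. Define

$$\tilde f=\frac{\sqrt S}m\sum_ja_jL_j,\qquad\tilde\Gamma=\frac1m\sum_jb_jL_j^2+\frac{tK^2}S,\qquad\mathcal Q=\Big\{\tilde f^2\ge\frac t4\tilde\Gamma\Big\}.$$

Fix a point $z$. The centered summands of $\tilde f-f$ are bounded by $K\sqrt S/m\le\sqrt{t\Gamma}/n_0$. Since $1/m\le H/S$, their total variance is at most

$$\frac Sm\sum_j\min\Big\{\frac{|v_j|}{\sqrt S},\frac1m\Big\}L_j^2\le\frac{t\Gamma}{n_0}.$$

The centered summands of $\tilde\Gamma-\Gamma$ are bounded by $K^2/m\le\Gamma/n_0$. Their total variance is at most $K^2w/m\le\Gamma^2/n_0$. By Bernstein's inequality, the two estimates

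$$|\tilde f-f|<\tfrac14\sqrt{t\Gamma},\qquad|\tilde\Gamma-\Gamma|<\tfrac12\Gamma \tag{11}$$

hold at $z$ except with probability $4e^{-20P}\le\beta_t/16$.

Suppose (11) holds at $z$. If $z\in\mathcal E$, then (10) gives $\tilde f^2\ge\frac9{16}t\Gamma\ge\frac38t\tilde\Gamma$, so $z\in\mathcal Q$. If $z$ is a node, then $f(z)=0$ and $\tilde f^2<t\tilde\Gamma/8$, so $z\notin\mathcal Q$.

Apply Markov's inequality to $\|a\|_1+\|b\|_1$, to $\nu(\mathcal E\setminus\mathcal Q)$, and to the number of nodes in $\mathcal Q$, each with failure probability at most $1/4$. Some rounding then satisfies

$$\|a\|_1+\|b\|_1\le8m,\qquad\nu(\mathcal Q)\ge\beta_t/2,\qquad\#\{n:z^{(n)}\in\mathcal Q\}\le\beta_tN/4. \tag{12}$$

*Step 3: union bound.* The set $\mathcal Q$ is determined by $(t,a,b)$. Let $\mathcal F_t$ be the family of all such sets with $(a,b)\in\mathbb Z^{2M}$ of $\ell_1$-norm at most $8m$. This family does not depend on the nodes. Its cardinality is at most $\binom{4M+\lfloor8m\rfloor}{\lfloor8m\rfloor}$. Since $m\ge s/60^P$ and $m\ge700P$,

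$$\log(17P|\mathcal F_t|)\le\log(17P)+8m\log\Big(e+\frac{eM}{2m}\Big)\le C'\,\frac{Ps}t\Big(P+\log\frac Ms\Big)$$

for a universal $C'$. If $C$ in (9) is large enough, the right side is at most $\beta_tN/32$.

By Chernoff's inequality, a fixed set of measure at least $\beta_t/2$ contains at most $\beta_tN/4$ nodes with probability at most $e^{-\beta_tN/16}$. Thus (12) occurs for some $(t,a,b)$ with probability at most $\max_{t\in\mathcal T}e^{-\beta_tN/32}$. Since $t\le\min\{H,S\}$, the theorem follows. □

The right side of (9) never exceeds a universal multiple of $3^Ps\log(eM/s)$. For $s\ge2$, Theorem 7 therefore contains [1, Theorem 3], including its probability estimate.

### 3.3 Main Result: Lower Bounds

We now show that $B(P,q)$ is necessary in the limit $d\to\infty$. The tool is an interpolant with small coefficients, built from variables that the target does not involve.

**Lemma 8.** *Fix an integer $r\ge1$ and $\gamma>0$. Let $d\to\infty$, with $N/\log^2d\to\infty$ and $N\le d^{r-\gamma}$. Let $u=u_d\ne0$ be a deterministic function of the variables $z_i$, $i\le d/2$, with $\|u\|_{L^4}=O(\|u\|_{L^2})$. With probability tending to one, there is a polynomial $g$ that agrees with $u$ at all nodes and satisfies*

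$$\|\hat g\|_1\le4\|u\|_{L^2}\sqrt{\frac N{\gamma\log d}}.$$

*It is a combination of products of $r$ factors $l_1(z_i)$ with distinct indices $i>d/2$.*

*Proof.* Scale $u$ so that $\|u\|_{L^2}^2=\gamma\log d/(4N)$. We must then achieve $\|\hat g\|_1\le2$. Put $x_n=u(z^{(n)})$. We have $\mathbb E\|x\|_2^2=\frac\gamma4\log d$ and $\mathbb E\sum_n x_n^4=O(\log^2d/N)\to0$. With probability tending to one, therefore,

$$\|x\|_2^2\le\tfrac\gamma2\log d,\qquad\|x\|_\infty\le3^{-r/2}.$$

Condition on such an $x$. Choose $2r$ disjoint groups of $b=\lfloor d/(4r)\rfloor$ indices above $d/2$. Taking one factor $l_1(z_i)$ from each of the first $r$ groups gives $M'=b^r$ orthonormal functions $\chi_\alpha$. The last $r$ groups give functions $\chi'_\alpha$ in the same way.

*Step 1: approximate interpolation.* Define the nonnegative Riesz products $a_\alpha$ and the values $y_n$ by

$$a_\alpha=\frac1{M'}\prod_n\big(1+x_n\chi_\alpha(z^{(n)})\big),\qquad y_n=\sum_\alpha a_\alpha\chi_\alpha(z^{(n)}).$$

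Orthonormality gives $\mathbb Ey_n=x_n$, $\mathbb E\|a\|_1=1$, and $\operatorname{Var}\|a\|_1\le e^{\|x\|_2^2}/M'\to0$.

By parity, $\int\chi_\alpha^2\chi_{\alpha'}=0$. Hence a pair $\alpha\ne\alpha'$ contributes $(x_n/M')^2\int\chi_\alpha^2\chi_{\alpha'}^2$ to $\mathbb Ey_n^2$. The pairs $\alpha=\alpha'$ together contribute at most $2e^{\|x\|_2^2}/M'$. Since $\int l_1^4=9/5$, the average of $\int\chi_\alpha^2\chi_{\alpha'}^2$ over all pairs is $(1+\frac4{5b})^r$. The residual $\xi=x-y$ thus satisfies

$$\mathbb E\|\xi\|_2^2\le\Big(\big(1+\tfrac4{5b}\big)^r-1\Big)\|x\|_2^2+\frac{2Nd^{\gamma/2}}{M'}\to0 .$$

*Step 2: removal of the residual.* The matrix $A'=(\chi'_\alpha(z^{(n)}))$ is independent of $\xi$. The squared norm of a row, divided by $M'$, is a product of $r$ averages of $b$ independent bounded variables with mean one. By Bernstein's inequality, all squared row norms are at least $M'/2$ with probability tending to one.

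Fix one row and condition on the others. The squared norm of its projection onto their span is a sum of at most $N$ squares of $L^2$-normalized polynomials of degree $r$. By Lemma 2 and Markov's inequality, it exceeds $M'/4$ with probability $O((N/M')^k)=O(d^{-\gamma k})$ for every fixed $k$. Choose $k>r/\gamma$. Then the event $\Omega$ that every row has squared distance at least $M'/4$ from the span of the others has probability tending to one.

On $\Omega$, the matrix $G=A'A'^{T}$ is invertible. The diagonal entries of $G^{-1}$ are the reciprocals of these squared distances, so they are at most $4/M'$. Changing the sign of a row preserves both $\Omega$ and the law of $A'$. Hence $\mathbb E[1_\Omega G^{-1}]$ is diagonal. The vector $a'=A'^TG^{-1}\xi$ satisfies $A'a'=\xi$ and

$$\mathbb E\big[1_\Omega\|a'\|_1^2\big]\le M'\,\mathbb E\big[1_\Omega\,\xi^TG^{-1}\xi\big]\le4\,\mathbb E\|\xi\|_2^2\to0 .$$

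All estimates are uniform in the admissible $x$. Thus $g=\sum_\alpha a_\alpha\chi_\alpha+\sum_\alpha a'_\alpha\chi'_\alpha$ has the required properties. □

**Theorem 9** (Necessary number of uniform nodes). *Fix $P\ge1$, a non-integer $\rho\in(0,P)$, and $D\ge1$. Put $s=\lfloor d^\rho\rfloor$, $q=P-\lceil\rho\rceil$ and $\delta=\lceil\rho\rceil-\rho$. Let the nodes be independent and uniform, and let $d\to\infty$.*

*(i) Suppose $N\le\delta B(P,q)\,s\log d/(200D^2)$. With probability tending to one, no map $\Delta:\mathbb R^N\to\mathbb R^M$, even one depending on the nodes, satisfies*

$$\|\Delta(\mathbf A\tilde{\mathbf c})-\tilde{\mathbf c}\|_2\le D\,\sigma_{s,1}(\tilde{\mathbf c})/\sqrt s\qquad\text{for all }\tilde{\mathbf c}.$$

*(ii) Suppose $N\le\delta(4/3)^qs\log d/50$. There is a deterministic $s$-sparse vector $\tilde{\mathbf c}$ that, with probability tending to one, is not a solution of (2).*

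*Proof.* Put $r=\lceil\rho\rceil$ and $\gamma=\delta/2$. Both failures persist when nodes are removed, so we may take $N$ to be the largest integer allowed. Then $N$ satisfies the hypotheses of Lemma 8.

(i) Write $B=B(P,q)$. Choose $f$ and $w$ in Definition 3.1, independently of $d$, with $\int f^2/(1+w)\le2/B$. Write $1+w=\sum_{|j|\le q}\lambda_jL_j^2$, a finite sum with $\lambda_j\ge0$ and $\sum\lambda_j\le2$. The bounded functions $u_j=L_jf/(1+w)$ satisfy

$$f=\sum_j\lambda_jL_ju_j,\qquad\sum_j\lambda_j\|u_j\|_{L^2}\le\Big(2\int\frac{f^2}{1+w}\Big)^{1/2}\le\frac2{\sqrt B}.$$

Let $g_j$ interpolate $u_j$ as in Lemma 8. The polynomial $f-\sum_j\lambda_jL_jg_j$ has degree at most $P$ and vanishes at every node. Let $v\in\ker\mathbf A$ be its coefficient vector.

Every basis function in the subtracted sum involves a variable absent from $f$, so $\|v\|_2\ge1$. Since $L_j$ and $g_j$ involve disjoint variables, for large $d$ we have

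$$\|v\|_1\le\|\hat f\|_1+8\sqrt{\frac N{B\gamma\log d}}\le\|\hat f\|_1+\frac{4\sqrt s}{5D}<\frac{\sqrt s}D .$$

A map $\Delta$ as in (i) must satisfy $\Delta(0)=0$. Applied to $\tilde{\mathbf c}=v$, its error bound gives $\|v\|_2\le D\|v\|_1/\sqrt s<1$, a contradiction.

(ii) Let $k=\lfloor q/2\rfloor$, $s'=\lfloor s/2^k\rfloor$ and $Y=\prod_{i\le k}l_1(z_i)$. Let $F$ be a sum of $s'$ different products of $r$ factors $l_1(z_i)$, with distinct indices in $(k,d/2]$. There are enough such products because $\rho<r$.

Since $l_1^2=1+\frac2{\sqrt5}l_2$, the polynomial $Y^2F\in W_P^d$ has an $s$-sparse coefficient vector $\tilde{\mathbf c}$. Using $\frac12(1+2/\sqrt5)^2>16/9$, we obtain

$$\|\tilde{\mathbf c}\|_1^2=(1+2/\sqrt5)^{2k}s'^2\ge\big(\tfrac34-o(1)\big)(4/3)^qss'.$$

Apply Lemma 8 to $u=YF$. This function has $\|u\|_{L^2}^2=s'$, and it meets the moment condition by Lemma 2. The polynomial $Yg\in W_P^d$ agrees with $Y^2F$ at all nodes. The squared $\ell_1$-norm of its coefficients is at most

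$$\frac{16s'N}{\gamma\log d}\le\tfrac{16}{25}(4/3)^qss'.$$

For large $d$, this is smaller than $\|\tilde{\mathbf c}\|_1^2$. □

## 4. EXAMPLES

### 4.1 Sparsity $s\ge M^{\theta_0}$

By (5) and (6), $\Lambda\le2b^P$ for the values in Table 1, for every $P$, once $d/P$ exceeds an absolute threshold. The corresponding base in (1) is $3$ in every column.

**TABLE 1:** Admissible bases $b$ for sufficiently large $d/P$

| $\theta_0$ | 1/4 | 1/2 | 3/4 | 9/10 |
|---|---|---|---|---|
| $b$ | 1.97 | 1.65 | 1.32 | 1.12 |

The constants in $\eta$ have not been optimized, and $\eta<1$ already requires $d/P>e^{53}$. For smaller ratios, Theorem 7 gives the base $\sqrt7$.

### 4.2 Sparsity $s=\lfloor d^\rho\rfloor$

Fix $P$ and a non-integer $\rho\in(0,P)$, and let $d\to\infty$. Then $\theta\to\rho/P$ and $\eta\to0$, so the effective degree is eventually $q=P-\lceil\rho\rceil$. Let $N_*$ be the least number of uniform nodes for which, with probability at least $1/2$, the solutions of (2) satisfy (3) for all $\tilde{\mathbf c}$. For large $d$, Theorems 7 and 9 give

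$$\frac{\lceil\rho\rceil-\rho}{200}\,B(P,q)\le\frac{N_*}{s\log d}\le CP^3B(P,q).$$

If $q\le P^{2/3}$, then (5) shows that $B(P,q)$ equals $3^q$ up to universal constants. If $\rho>P-1$, then $B(P,q)\le2$, and no exponential factor remains.

## 5. SUMMARY

For direct $\ell_1$-minimization with uniform nodes and $d\ge P$, the factor $3^P\log^3s$ in (1) can be replaced by $P^2\Lambda$. Here $\Lambda\le7^{P/2}$ always, and for $s=M^\theta$ the exponential base of $\Lambda$ is at most $3^{1-\theta}+o(1)$ as $d/P\to\infty$. For fixed $P$, $s=\lfloor d^\rho\rfloor$ with non-integer $\rho\in(0,P)$, and $d\to\infty$, no decoder using the same nodes can improve the guarantee for all vectors by more than a factor $O(P^3/(\lceil\rho\rceil-\rho))$. We have not determined the exact exponential rate of $B(P,q)$ when $q$ is proportional to $P$, the optimal polynomial factor in $P$, or the sharp behavior at moderate $d/P$.

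## REFERENCES

1. Yan, L., Guo, L., and Xiu, D., Stochastic collocation algorithms using $\ell_1$-minimization, *Int. J. Uncertain. Quantif.*, 2(3):279–293, 2012.
2. Doostan, A. and Owhadi, H., A non-adapted sparse approximation of PDEs with stochastic inputs, *J. Comput. Phys.*, 230, 2011.
3. Rauhut, H. and Ward, R., Sparse Legendre expansions via $\ell_1$-minimization, *J. Approx. Theory*, 164, 2012.
4. Bourgain, J., An improved estimate in the restricted isometry problem, *Lecture Notes in Math.*, 2116, 2014.
5. Haviv, I. and Regev, O., The restricted isometry property of subsampled Fourier matrices, *Lecture Notes in Math.*, 2169, 2017.
6. Brugiapaglia, S., Dirksen, S., Jung, H. C., and Rauhut, H., Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994, 2020.
7. Adcock, B., Brugiapaglia, S., and Gupta, A., The devil in the (de)tails: an improved recovery guarantee for sparse approximation, arXiv:2606.26459, 2026.
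8. Burstein, W., Iosevich, A., and Krause, B., Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568, 2026.
9. Hampton, J. and Doostan, A., Compressive sampling of polynomial chaos expansions: convergence analysis and sampling strategies, *J. Comput. Phys.*, 280, 2015.
10. Lecué, G. and Mendelson, S., Sparse recovery under weak moment assumptions, *J. Eur. Math. Soc.*, 19, 2017.
11. Tran, H. and Webster, C., Analysis of sparse recovery for Legendre expansions using envelope bound, *Numer. Methods Partial Differential Equations*, 38(6):2163–2198, 2022.
12. Chkifa, A., Dexter, N., Tran, H., and Webster, C., Polynomial approximation via compressed sensing of high-dimensional functions on lower sets, *Math. Comp.*, 87, 2018.
13. Adcock, B., Cardenas, J. M., Dexter, N., and Moraga, S., Towards optimal sampling for learning sparse approximation in high dimensions, arXiv:2202.02360, 2022.
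14. Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S., Boosting the margin: a new explanation for the effectiveness of voting methods, *Ann. Statist.*, 26, 1998.
15. Gao, W. and Zhou, Z.-H., On the doubt about margin explanation of boosting, *Artif. Intell.*, 203, 2013.
16. Alweiss, R., Lovett, S., Wu, K., and Zhang, J., Improved bounds for the sunflower lemma, *Ann. of Math.*, 194, 2021.
17. Kupavskii, A. and Zakharov, D., Spread approximations for forbidden intersections problems, *Adv. Math.*, 445, 2024.
18. Wojtaszczyk, P., Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.*, 10, 2010.
19. Cohen, A., Dahmen, W., and DeVore, R., Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.*, 22, 2009.
20. Bonami, A., Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier*, 20, 1970.
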